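# The Number of Thresholds Needed for Iterative Reconstruction from Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Haupt and Nowak bounded the squared error of reconstructing an α-compressible signal from $k$ noisy Rademacher projections by a constant times $(k/\log n)^{-\beta}$, where $\beta=2\alpha/(2\alpha+1)$. They proposed a hard thresholding iteration for the computation, and noted that the exponent should improve to $2\alpha$ as the noise vanishes. We show that for their iteration, with a threshold fixed in advance, it does not.

Let $k$ lie between two fixed powers of $n$ with exponents in $(0,1)$. Start at zero and run the iteration to convergence at each of $L$ non-increasing thresholds. Without noise, the best worst-case error has exact order $(k/\log n)^{-2\alpha(1-\beta^L)}$. The lower bound is proved in the standard basis. It covers any fixed number of thresholds set in advance, and any number chosen with hindsight from a geometric grid that is not too fine (powers of two qualify when $k\le n^{0.74}$). On such a grid, $\log\log k/\log(1+1/(2\alpha))+O(1)$ thresholds are necessary and sufficient for the noiseless rate.

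**Index Terms**

compressive sampling, continuation, iterative hard thresholding, local minima, lower bounds, random projections

## I. Introduction

Two error rates are associated with compressive sampling of a signal whose best $m$-term squared error decays like $m^{-2\alpha}$. From $k$ noiseless random projections one can attain squared error of order $(k/\log n)^{-2\alpha}$ [2], [3]. From noisy projections, Haupt and Nowak [1] obtained $(k/\log n)^{-2\alpha/(2\alpha+1)}$ for the global minimizer of an $\ell_0$-penalized least squares criterion. Their bound does not improve in order when the noise is removed, and their conclusion singles out this gap. They also proposed a practical algorithm, which alternates a gradient step with hard thresholding at a fixed threshold, but gave no error bound for it.

This paper determines how well that algorithm can do. With a suitable threshold it attains the noisy rate, and no threshold fixed in advance does better, even on noiseless data. Lowering the threshold and running the algorithm again does help. With $L$ thresholds the best exponent is

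$$\gamma_L=\beta+\beta^2+\cdots+\beta^L=2\alpha(1-\beta^L),\qquad \beta=\frac{2\alpha}{2\alpha+1}.$$

The two classical exponents are the first term and the limit of this sequence. For $\alpha=1/2$ it reads $1/2,\ 3/4,\ 7/8,\dots$.

The obstruction is already visible for the "needle in a haystack" of [1], a single spike of height one, observed here without noise. Normalize the threshold so that a coordinate is admitted when its correlation with the residual reaches $\kappa$. If $(1+\varepsilon)\sqrt{2\log n/k}\le\kappa\le1$, then with high probability only the spike is admitted, and it is recovered exactly. We prove that if $\kappa\le(1-\varepsilon)\sqrt{2\log(n/k)/k}$, the iteration fits the data perfectly with many tiny coefficients and its squared error is $1-o(1)$. The threshold must therefore be large relative to the current residual, and this hides the smaller coefficients of the signal.

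The iteration comes from bound optimization [4]. Its convergence to local minima, and recovery under coherence conditions, were studied in [5], [6]. Near-optimal guarantees are known for variants in which the threshold keeps changing. These either retain a fixed number of coefficients [7] or lower the threshold geometrically [8], [9], which takes order $\log k$ values to reach the noiseless rate. Lower bounds for nonconvex methods are known for specially constructed ill-conditioned designs [10] and for worst-case objective functions [11]. We know of none that gives the rate of this iteration for random projections, or the number of thresholds it requires. The recursion behind $\gamma_L$ resembles those used to track stagewise matching pursuit [12] and message passing [13]. In their language, our lower bound says that infinitely many iterations at one threshold accomplish only one step of the recursion.

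Section II states the results. Section III analyzes a run with a high threshold, and Section IV a run with a low one. Section V constructs the hard signals, and Section VI lists what remains open. Two technical lemmas are proved in the Appendix.

## II. Main Results

Fix $\alpha>0$ and $\zeta,\eta\in(0,1)$. Throughout, $n$ is sufficiently large and

$$n^{\zeta}\le k\le n^{1-\eta},\qquad \xi=\frac{\log n}{k},\qquad \gamma_0=0 .$$

Let $R$ be a $k\times n$ matrix of independent random signs and $T$ an orthonormal basis matrix. We observe

$$y=Ax+w,\qquad A=k^{-1/2}RT,\qquad w\sim N(0,\sigma^2\mathrm{Id}/k),\qquad 0\le\sigma\le1,$$

with $w$ independent of $R$. This is the model of [1], with the coefficients divided by $\sqrt n$ and the data by $\sqrt k$. Write $x^{(m)}$ for the best $m$-term approximation of $x$, and set

$$\mathcal X_\alpha=\{x:\ \|x\|\le1,\ \ \|x-x^{(m)}\|^2\le m^{-2\alpha}\text{ for all }m\ge1\}.$$

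Let $H_\tau$ set to zero all entries of modulus less than $\tau$. The algorithm of [1, Sec. V] is

$$z^{t+1}=H_{\mu\kappa}(z^t+\mu g^t),\qquad g^t=A^Tr^t,\qquad r^t=y-Az^t,\qquad \mu=\|A\|^{-2}.\tag{1}$$

We call $\kappa>0$ the *level*. A *stage* runs (1) to convergence at one level. An *$L$-stage scheme* starts at zero and performs at most $L$ stages with non-increasing levels, each starting from the limit of the previous one. Its output is $\hat x$.

**Theorem 1** *Let $\mathcal T=\{\kappa_0q^i:i\in\mathbb Z\}$ with $q>1$. For every $L\ge1$ and $\sigma$ there is an $L$-stage scheme with deterministic levels in $\mathcal T$ that has the following property. For every basis $T$ and every $x\in\mathcal X_\alpha$, with probability $1-O(1/n)$, all stages converge and*

$$\|\hat x-x\|^2\le C\left(\xi^{\gamma_L}+(\sigma^2\xi)^\beta\right),$$

*where $C$ depends only on $\alpha$ and $q$.*

For $L=1$ this is the rate of [1, Theorem 2], now for the algorithm. The second term has the usual minimax order (compare [14]), and it dominates once $\sigma^2$ exceeds the order of $\xi^{\gamma_{L-1}}$. Our main result is that below this noise level the first term cannot be improved.

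Given $q>1$, call $b$ a *gap center* of a set $\mathcal T\subset(0,\infty)$ if $\mathcal T$ misses $(b/\sqrt q,\,b\sqrt q)$. Call $\mathcal T$ *$(q,Q)$-porous* if every interval $[a/Q,a]$ contains a gap center. A geometric grid of ratio $q$ is $(q,q)$-porous. Any set of $L$ numbers is $(q,q^L)$-porous for every $q$.

**Theorem 2** *Let $T=\mathrm{Id}$, and let $\mathcal T$ be a deterministic $(q,Q)$-porous set with $q>\eta^{-1/2}$. There is $c>0$, depending only on $\alpha,\eta,q,Q$, such that for every $L\ge1$ and $\sigma^2\le c\,\xi^{\gamma_{L-1}}$ some $x\in\mathcal X_\alpha$ has the following property. With probability $1-o(1)$, simultaneously for all $L$-stage schemes with levels in $\mathcal T$, all stages converge and*

$$\|\hat x-x\|^2\ge c\,\xi^{\gamma_L}.$$

Since the bound is simultaneous, the levels may be selected from $\mathcal T$ with knowledge of $x$, $A$ and $y$. For a geometric grid, none of the constants depends on $L$. This gives a count of thresholds.

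**Corollary 1** *Let $\sigma=0$ and $T=\mathrm{Id}$, and take levels from a geometric grid of ratio $q>\eta^{-1/2}$. For every sufficiently large constant $C$, the least number of stages that gives squared error at most $C\xi^{2\alpha}$, with probability at least $1/2$ for each $x\in\mathcal X_\alpha$, is*

$$\frac{\log\log k}{\log(1+1/(2\alpha))}+O(1).$$

Exactly sparse signals behave similarly.

**Corollary 2** *In the setting of Corollary 1, fix $L$. There are constants $C,c>0$ such that, for $C\le m\le c/\xi$, Theorems 1 and 2 hold for the $m$-sparse vectors of norm at most one, with $(m\xi)^L$ in place of $\xi^{\gamma_L}$ and with constants depending on $L$.*

The main ingredient of the lower bound describes what happens when a level is too low.

**Theorem 3** *Let $T=\mathrm{Id}$ and fix $\varepsilon\in(0,1)$. Suppose that $\|z^0\|_0\le k$, and that $r^0$ is independent of the columns of $A$ outside a deterministic set of at most $k$ indices. Outside an event of probability $O(1/n)$, the following holds. If $\|r^0\|_\infty\le k^{-1/3}\|r^0\|$, then for every level*

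$$0<\kappa\le(1-\varepsilon)\|r^0\|\sqrt{2\log(n/k)/k}$$

*the iteration (1) converges to a vector $z^\infty$ with*

$$Az^\infty=y,\qquad \|z^\infty-z^0\|\le n^{-c}\|r^0\|,$$

*where $c=c(\varepsilon,\zeta,\eta)>0$.*

Such a limit is a fixed point at every lower level, so later stages cannot repair it.

Finally, the threshold prescribed in [1] corresponds to a level of at least $8\kappa_*$, where $\kappa_*=\sqrt{n\log n}/k$. This exceeds the first level of Theorem 1 by a factor of order $\sqrt{n/k}$.

**Proposition 1** *For every basis $T$ there is $x\in\mathcal X_\alpha$ with $\|x\|^2\ge\frac12\min\{1,\kappa_*^{2\beta}\}$ such that, with probability $1-O(1/n)$, zero is a fixed point of (1) at every level $\kappa\ge8\kappa_*$.*

Thus, from a zero start, the prescribed threshold does no better than the rate for $k^2/n$ samples. This is consistent with the reduced threshold used in the experiments of [1].

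## III. Stages with a High Level

Here we prove Theorem 1 and Proposition 1. Subscripts select columns of matrices and entries of vectors. Standard sub-Gaussian estimates [15] and union bounds give an absolute constant $C_0$ such that, for fixed $x$ and with probability $1-O(1/n)$,

$$\|A_I^TA_I-\mathrm{Id}\|\le C_0\sqrt{|I|\xi}\quad\text{whenever }|I|\xi\le1,\qquad \|RR^T/n-\mathrm{Id}\|\le C_0\sqrt{k/n},\tag{2}$$

$$\|A^Tw\|_\infty\le C_0\sigma\sqrt\xi,\qquad \|A^TAx-x\|_\infty\le C_0\sqrt\xi\,\|x\|,\qquad \|A(x-x^{(m)})\|\le2\|x-x^{(m)}\|\ \ \forall m.\tag{3}$$

In particular $\mu=(1+o(1))k/n$.

Because the step is so small, a coordinate can remain nonzero at a size far below $\kappa$. We therefore count all coordinates that are ever admitted.

**Lemma 1** *There is an absolute constant $C_1$ such that, under (2) and (3), the following holds. Let $m\ge1$, $\bar x=x^{(m)}$ and $\|z^0-\bar x\|\le b$. Suppose that*

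$$\kappa\ge C_1(b+\sigma)\sqrt\xi,\qquad \|z^0\|_0+m+5\|x-\bar x\|^2/\kappa^2\le s\le\frac1{C_1\xi}.$$

*Then at most $400s$ coordinates are ever nonzero, the iteration converges, and $\|z^\infty-\bar x\|\le4\kappa\sqrt s$.**Proof:* Suppose that the union of the supports of $\bar x,z^0,\dots,z^t$ first exceeds $400s$ elements at $t=t_*+1$. Enlarge the union at time $t_*$, using coordinates admitted in the next step, to a set $I$ of size $\lfloor400s\rfloor+1$. Every $i\in I$ outside the supports of $\bar x$ and $z^0$ has an admission time $t_i\le t_*$, at which $z_i^{t_i}=0$ and $|g_i^{t_i}|\ge\kappa$.

Put $D=\kappa\sqrt s$, $d^t=\bar x-z^t$ and $v^t=z^{t+1}-z^t$. For $t\le t_*$,

$$g_I^t=d^t+\Delta d^t+e,\qquad \Delta=A_I^TA_I-\mathrm{Id},\qquad e=A_I^T(y-A\bar x).$$

For large $C_1$ we have $\|\Delta\|\le0.1$, $34\|\Delta\|b\le D$ and $\|e\|\le2D$.

Thresholding does not increase the error off the support of $\bar x$, and changes it by at most $\mu\kappa\sqrt m$ on that support. Hence $\|d^{t+1}\|\le(1-0.9\mu)\|d^t\|+3\mu D$ for $t<t_*$, and

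$$\|d^t\|\le(1-0.9\mu)^tb+4D.\tag{4}$$

Let $t_1$ be the first time at which $(1-0.9\mu)^tb\le D$, or $t_*$ if that is earlier.

*Early admissions.* For $t<t_1$,

$$\|v^t\|\le\mu\|g_I^t\|+\mu\kappa\sqrt{|I|}\le29\mu(1-0.9\mu)^tb,$$

so $\sum_{t<t_1}\|v^t\|\le33b$. If $t_i\le t_1$, then $d_i^{t_i}=0$ gives

$$\kappa\le|e_i|+|(\Delta d^0)_i|+\sum_{t<t_1}|(\Delta v^t)_i|.$$

The right side has Euclidean norm at most $3D$. So there are at most $9s$ such coordinates.

*Late admissions.* Suppose $t_1<t_*$. On $[t_1,t_*]$ we have $\|d^t\|\le5D$ and $\|g_I^t\|\le8D$. Let $\Psi(z)=\|y-Az\|^2+\mu\kappa^2\|z\|_0$. Since $z^{t+1}$ minimizes $\mu^{-1}\|z-z^t-\mu g^t\|^2+\mu\kappa^2\|z\|_0$,

$$\Psi(z^t)-\Psi(z^{t+1})\ge\mu^{-1}\|v^t\|^2-\|Av^t\|^2\ge\|v^t\|^2/(2\mu).\tag{5}$$

Expanding $\|y-Az\|^2$ about $\bar x$ gives $\Psi(z^{t_1})-\Psi(z^{t_*})\le70D^2$.

Consider $t_i>t_1$, say with $g_i^{t_i}\ge\kappa$. As long as $g_i^t$ remains positive, the coordinate grows and $v_i^t=\mu g_i^t$. During this time,

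$$(g_i^t)^2-(g_i^{t+1})_+^2\le2g_i^t\,|g_i^{t+1}-g_i^t|=2\mu^{-1}|v_i^t|\,|(A^TAv^t)_i|.$$

Sum until $g_i^t\le0$ or $t=t_*$, and then sum over $i$. By (5), the number of late admissions times $\kappa^2$ is at most

$$\|g_I^{t_*}\|^2+2.2\,\mu^{-1}\sum_{t_1\le t<t_*}\|v^t\|^2\le372D^2.$$

Altogether $|I|\le382s$, a contradiction.

It follows that (4) and (5) hold for all $t$. Each admission has $\|v^t\|\ge\mu\kappa$, so there are finitely many and the support is eventually constant. From then on, (1) is gradient descent on a strongly convex quadratic, and it converges. The error bound follows from (4). ∎

*Proof of Theorem 1:* Put $\rho_0=1$ and $C_2=5C_1^2+14C_1$. Let $\kappa_j$ be the least element of $\mathcal T$ with

$$\kappa_j^2\ge C_2\xi(\rho_{j-1}+\sigma^2),$$

and set $\rho_j=256\kappa_j^{2\beta}$ and $m_j=\lceil\kappa_j^{-2(1-\beta)}\rceil$. Stop at the first index $\ell$ for which $\ell=L$ or $\kappa_{\ell+1}>\kappa_\ell/C_3$. Here $C_3=C_3(\alpha)$ is large enough that $m_j\ge2800m_{j-1}$ for $2\le j\le\ell$.

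For $j\le\ell$ we have $\|x-x^{(m_j)}\|^2\le\kappa_j^{2\beta}$. We also have $\kappa_j^2\ge C_2\xi\kappa_j^{2\beta}$, so $m_j\xi\le2/C_2$. Apply Lemma 1 inductively with $s=7m_j$ and $b=2\sqrt{\rho_{j-1}}$. Stage $j$ then ends with at most $2800m_j$ nonzero entries and squared error at most $\rho_j$.

If $\ell<L$, the stopping rule gives $\kappa_\ell^2\le C\xi(\kappa_\ell^{2\beta}+\sigma^2)$. Thus $\rho_\ell\le C(\xi^{2\alpha}+(\sigma^2\xi)^\beta)$, which suffices.

If $\ell=L$, use Young's inequality $(\sigma^2\xi)^\beta\le\sigma^2+\xi^{2\alpha}$ and the identity $\gamma_j=\beta(1+\gamma_{j-1})$. For $M\ge1$, the bound $\rho_{j-1}\le M(\xi^{\gamma_{j-1}}+(\sigma^2\xi)^\beta)$ implies the corresponding bound at $j$ with constant $256(2q^2C_2M)^\beta$. This is at most $M$ when $M$ is large, and the theorem follows by induction. ∎

*Proof of Proposition 1:* Let $a=\min\{1,\kappa_*\}$, and let $x$ have $\lfloor a^{-2(1-\beta)}\rfloor$ entries equal to $a$. Then $x\in\mathcal X_\alpha$ and $\|x\|^2\ge a^{2\beta}/2$. Since $\sqrt\xi=o(\kappa_*)$, (3) gives $\|A^Ty\|_\infty\le a+2C_0\sqrt\xi<8\kappa_*$. ∎

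## IV. Stages with a Low Level

Here we prove Theorem 3. The difficulty is to rule out a slow cascade, in which discarding one coefficient pushes others below the threshold until the iterate becomes sparse.

By homogeneity take $\|r^0\|=1$. Put $\lambda=\|R\|^2$, $h=\sqrt k\,\kappa$ and $\theta^t=\sqrt k\,z^t/\mu$. The iteration becomes

$$\theta^{t+1}=H_h(\theta^t+R^Tr^t),\qquad r^t=y-R\theta^t/\lambda .$$

Let $u^t=\sum_{s<t}r^s$. A coordinate that is not set to zero between times $s$ and $t$ changes by $\langle R_i,u^t-u^s\rangle$.

In this section and the Appendix, $\lesssim$ hides constants and fixed powers of $\log n$. Splitting $I$ into blocks in (2) shows that

$$\|R_I\|^2\lesssim k+|I|\quad\text{for every }I,\qquad \lambda=(1+o(1))n.\tag{6}$$

We use two lemmas proved in the Appendix. The first is a form of the Rademacher–Menshov maximal inequality.

**Lemma 2** *Suppose that $\|v^t-v^s\|^2\le V_t-V_s$ for $0\le s\le t\le t_*$. For any matrix $B$ with at most $n$ rows,*

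$$\Big(\sum_i\max_{t\le t_*}\,(B(v^t-v^0))_i^2\Big)^{1/2}\lesssim\|B\|\sqrt{V_{t_*}-V_0}.$$

For the second, let $Z$ be standard normal and define

$$S=\{i:|\langle R_i,r^0\rangle|\ge h\},\qquad p=P(|Z|\ge h),\qquad p'=E[Z^2;\,|Z|\ge h].$$

In the range of $h$ under consideration, $p\le p'\lesssim p$.

**Lemma 3** *Under the hypotheses of Theorem 3 there is $\delta=n^{-c}$, with $c>0$, such that outside an event of probability $O(1/n)$ the following holds. If $\|r^0\|_\infty\le k^{-1/3}$, then for all $0<h\le(1-\varepsilon)\sqrt{2\log(n/k)}$,*

$$k\le\delta np,\qquad \big||S|-np\big|\le\delta np,\qquad \big\|R_SR_S^T/\lambda-p\,\mathrm{Id}-(p'-p)r^0(r^0)^T\big\|\le\delta p .$$

The next lemma excludes cascades for all time. It is deterministic, and in it $S$, $p$ and $r^0$ are arbitrary. Its starting point is the Fejér monotonicity of projection methods [16].

**Lemma 4** *Assume (6) and fix $c>0$. Let $p\in(0,1]$, $|S|\le2np$ and $R_SR_S^T\succeq\frac12p\lambda\,\mathrm{Id}$. Let $N\ge k$ be an integer with $f:=N/(np)\le n^{-c}$, and let $\omega>0$. Suppose that each $i$ outside a set $J_0$ of size at most $N$ satisfies one of the following:*

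- *$i\in S$ and $|\theta_i^0|\ge h+\omega/p$;*
- *$i\notin S$, $\theta_i^0=0$ and $h\ge\omega$.*

*If $\|r^0\|+h\sqrt f\le n^{-c}\omega$, then $\theta^t$ converges, $r^t\to0$, and $\sup_t\|\theta^t-\theta^0\|\lesssim\omega\sqrt{n/p}$.*

*Proof:* Call $i\notin J_0$ *irregular* once it has changed from zero to nonzero or the reverse. Assume that at most $N$ coordinates are irregular by time $t_*$. We will prove the same for $t_*+1$.

Let $U$ be the union of $S$, $J_0$ and the irregular coordinates. Let $J$ consist of the elements of $U$ that are zero at some time in $[1,t_*]$, and put $G=U\setminus J$. Then $|J|\le2N$, and (6) gives

$$\|R_J\|\lesssim\sqrt{fp\lambda},\qquad \|R_U\|\lesssim\sqrt{p\lambda},\qquad R_GR_G^T\succeq\tfrac14p\lambda\,\mathrm{Id}.$$

*A decreasing distance.* Let $\theta^*$ be the vector nearest to $\theta^0$ among those supported on $G$ with zero residual. Put $\Phi_t=\|\theta^t-\theta^*\|^2$. The preceding bounds imply

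$$\sqrt{\Phi_0}\le2\|\theta_J^0\|+2\sqrt{\lambda/p}\,\|r^0\|.\tag{7}$$

For $t<t_*$, let $e^t$ be the part of $\theta^t+R_U^Tr^t$ removed by thresholding. It is supported on $J$, where $\theta^*$ vanishes. Since $R(\theta^*-\theta^t)=\lambda r^t$,

$$\Phi_t-\Phi_{t+1}\ge\lambda\|r^t\|^2+\|e^t\|^2.\tag{8}$$

*Increments over arbitrary intervals.* Let $\Gamma$ be the least number such that $\|\theta^t-\theta^s\|\le\Gamma\sqrt{\Phi_s-\Phi_t}$ for all $s\le t\le t_*$. It is finite by (8). We claim that $\Gamma\lesssim1$, regardless of $t_*$.

Fix $s<t$ and write $D=\sqrt{\Phi_s-\Phi_t}$. Because $(\theta^t-\theta^s)_G=R_G^T(u^t-u^s)$,

$$\|u^t-u^s\|\le2\Gamma D/\sqrt{p\lambda}.\tag{9}$$

Let $o_i=\max_{s\le l\le t}|\langle R_i,u^l-u^s\rangle|$. As (9) holds on every subinterval, Lemma 2 gives

$$\|o_J\|\lesssim\sqrt f\,\Gamma D.\tag{10}$$

A coordinate that is not zeroed in this interval moves by at most $o_i$. If it is first zeroed at step $l$, then $|\theta_i^s|\le|e_i^l|+o_i$ and $|\theta_i^t|\le2o_i$. By (8) and (10),

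$$\|(\theta^t-\theta^s)_J\|\le D+3\|o_J\|\lesssim(1+\sqrt f\,\Gamma)D.$$

For the coordinates in $G$, use $\sum_{s\le l<t}\|r^l\|^2\le D^2/\lambda$. By Cauchy–Schwarz, $u$ moves by at most $2D/\sqrt{p\lambda}$ over any $2\lceil1/p\rceil$ steps of the interval. If the interval is longer, choose $s'$ among its first $\lceil1/p\rceil$ steps and $t'$ among its last $\lceil1/p\rceil$ steps, with both residuals of norm at most $D\sqrt{p/\lambda}$. Then

$$R_GR_G^T(u^{t'}-u^{s'})=\lambda(r^{s'}-r^{t'})-R_J(\theta^{t'}-\theta^{s'})_J .$$

In either case $\|u^t-u^s\|\lesssim(1+\sqrt f\,\Gamma)D/\sqrt{p\lambda}$, and hence

$$\|(\theta^t-\theta^s)_G\|\lesssim(1+\sqrt f\,\Gamma)D.$$

Thus $\Gamma\lesssim1+\sqrt f\,\Gamma$, and the claim follows from $f\le n^{-c}$.

*Closing the induction.* Every coordinate of $J$ is zeroed at some step. So (10), applied on $[0,t_*]$, gives $\|\theta_J^0\|\lesssim h\sqrt N+\sqrt{f\Phi_0}$. Inserting this in (7),

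$$\sqrt{\Phi_0}\lesssim\sqrt{\lambda/p}\,\big(\|r^0\|+h\sqrt f\big)\le n^{-c}\omega\sqrt{\lambda/p}.\tag{11}$$

Suppose that a set $I$ of $N$ coordinates is irregular by time $t_*+1$. By the margin hypotheses, each $i\in I$ satisfies

$$\max_{t\le t_*}\big(p|\langle R_i,u^t\rangle|+|\langle R_i,r^t\rangle|\big)\ge\omega .$$

Apply Lemma 2 to $u^t$ using (9), and to $r^t$ using $\|r^t-r^s\|\lesssim\sqrt{p/\lambda}\,\sqrt{\Phi_s-\Phi_t}$. By (11), the left side has Euclidean norm $\lesssim n^{-c}\omega\sqrt N$ on $I$. This is a contradiction.

So (8) and (11) hold for every $t_*$. They give the displacement bound and $\sum_t\|r^t\|^2<\infty$. Since $h>0$, admissions eventually cease and the support becomes constant. Its columns span $\mathbb R^k$, so the residual then decays geometrically and $\theta^t$ converges. ∎

*Proof of Theorem 3:* Work on the events of (2) and Lemma 3. By decreasing $c$, assume also that $\|RR^T/\lambda-\mathrm{Id}\|\le\delta$. Let $K$ be the support of $\theta^0$ and put $h_0=\delta^{1/20}$. In both cases below we show that the iteration converges, with zero limiting residual and $\|\theta^\infty-\theta^0\|\lesssim\sqrt{n/p}$. This suffices, since then

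$$\|z^\infty-z^0\|=\frac{\sqrt k}{\lambda}\|\theta^\infty-\theta^0\|\lesssim\sqrt{\frac{k}{np}}\le\sqrt\delta .$$

*Case $h<h_0$.* Let $J_0=K\cup\{i:|\langle R_i,r^0\rangle|<2h_0\}$. Lemma 3 at threshold $2h_0$ gives $|J_0|\le Ch_0n$. The first step zeroes entries only in $J_0$, so

$$\|r^1\|\le\delta+h\sqrt{|J_0|/\lambda}\le C'h_0^{3/2},\qquad \|\theta^1-\theta^0\|\lesssim\sqrt n .$$

Outside $J_0$ we have $|\theta_i^1|\ge h+h_0$. Apply Lemma 4 from time one, taking $S$ to be all coordinates, $p=1$, $N=\lceil Ch_0n\rceil$ and $\omega=h_0$.

*Case $h\ge h_0$.* Put $N_0=\lceil\delta np\rceil$, $t_0=\lceil(\log n)/p\rceil$ and $M=R_SR_S^T/\lambda$. By Lemma 3, $\frac12p\,\mathrm{Id}\preceq M\preceq\mathrm{Id}$ and $\|M\|\lesssim p$.

Outside $K$, the support at time one is exactly $S$. Suppose that, by time $t_*\le t_0$, at most $N_0$ coordinates outside $K$ have deviated from this pattern. Let $J$ consist of these coordinates and $K$.

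For $t<t_*$, the increment $\theta^{t+1}-\theta^t$ differs from $R_S^Tr^t$ (extended by zero) only on $J$. There the difference is at most $|\langle R_i,r^t\rangle|+h$. Set $\tilde r^t=r^t-(1-p')^tr^0$. While $\|r^t\|\le2$, (6) and Lemma 3 give

$$\|\tilde r^{t+1}-(\mathrm{Id}-M)\tilde r^t\|\lesssim\delta p .$$

Inductively, up to time $t_*$,

$$\|r^t\|\le2,\qquad \|\tilde r^t\|\lesssim\delta,\qquad \|\tilde r^{t+1}-\tilde r^t\|\lesssim\delta p.$$

Define

$$\chi_i=\sum_{t<t_*}\frac{|\langle R_i,\tilde r^{t+1}-\tilde r^t\rangle|}{\min\{1,(t+1)p\}}.$$

For $|I|=N_0$, the triangle inequality gives $\|\chi_I\|\lesssim\delta\sqrt{N_0}$. Hence fewer than $N_0$ coordinates have $\chi_i>\sqrt\delta$. Every other $i\notin K$ satisfies

$$|\langle R_i,\tilde r^t\rangle|\le\sqrt\delta\,\min\{1,tp\}\qquad(t\le t_*).$$

If such an $i$ lies outside $S$, then

$$|\langle R_i,r^t\rangle|<h(1-p')^t+\sqrt\delta\,\min\{1,tp\}\le h,$$

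so it is not admitted. If it lies in $S$, then for $2\le t\le t_*+1$,

$$|\langle R_i,u^t\rangle|\ge h+h\sum_{s=1}^{t-1}(1-p')^s-(t-1)\sqrt\delta\ \ge\ h+(t-1)\delta^{1/4},$$

so it is not removed. For the last inequality, the sum is at least $\frac12(1-p')\min\{t-1,1/p'\}$, while $t_0\lesssim1/p'$ and $h(1-p')\ge c\,h_0^4=c\,\delta^{1/5}$.

The supposition therefore extends to $t_*+1$, and by induction it holds at $t_0$. Each of these steps moves $\theta$ by $\lesssim\sqrt{np}$, so $\|\theta^{t_0}-\theta^0\|\lesssim\sqrt{n/p}$. Also $\|r^{t_0}\|\lesssim\delta$. Apply Lemma 4 from time $t_0$, with

$$J_0=K\cup\{i:\chi_i>\sqrt\delta\},\qquad N=2N_0,\qquad \omega=\delta^{1/4}.\qquad ∎$$

## V. Lower Bounds for Compressible Signals

Here we prove Theorem 2 and the corollaries. The hard signal consists of layers, of which each stage can recover at most one.

Choose $\varepsilon\le0.1$ so small that $[(1-3\varepsilon)\eta^{1/4},(1+3\varepsilon)\eta^{-1/4}]\subset(q^{-1/2},q^{1/2})$. For a residual of size $\nu$, define the critical window

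$$W(\nu)=\big[(1-2\varepsilon)\sqrt{2\eta\xi}\,\nu,\ (1+3\varepsilon)\sqrt{2\xi}\,\nu\big].$$

Call $\tilde\nu$ *admissible* if $\eta^{1/4}\sqrt{2\xi}\,\tilde\nu$ is a gap center. In that case $\mathcal T$ misses $W(\nu)$ for all $\nu\in[(1-\varepsilon)\tilde\nu,\tilde\nu]$.

Let $x$ have at most $k$ nonzero entries, arranged in disjoint layers $\Lambda_1,\dots,\Lambda_{L+1}$. Layer $j$ has $m_j$ entries equal to $a_j$, and norm $\nu_j=a_j\sqrt{m_j}$. For a sufficiently small constant $c_*>0$, we require for all $j\le L$:

- **(S1)** $m_j\xi\le c_*$, $\ m_{j+1}\ge2m_j$ and $\max\{\nu_{j+1},\sigma\}\le\varepsilon\nu_j$;
- **(S2)** $a_{j+1}\le\varepsilon\sqrt\xi\,\nu_j$;
- **(S3)** $\mathcal T$ misses $W(\nu_j)$ and $[(1-\varepsilon)a_j,(1+\varepsilon)a_j]$.

By (S1), $a_j$ lies above $W(\nu_j)$ and there are $O(\log n)$ layers. Let $K_j=\Lambda_1\cup\dots\cup\Lambda_j$. Let $\hat z_j$ be the least squares fit on $K_j$, with $\hat z_0=0$.

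**Lemma 5** *With probability $1-o(1)$, the following holds for all $j\le L$. Suppose that a scheme has reached $\hat z_{j-1}$ and that its next level is $\kappa\in\mathcal T$.*

1. *If $\kappa>a_j$, it stays at $\hat z_{j-1}$.*
2. *If $\kappa<a_j$ and $\kappa$ is above $W(\nu_j)$, it converges to $\hat z_j$.*
3. *If $\kappa$ is below $W(\nu_j)$, it converges to a vector at distance at least $\nu_j/2$ from $x$, which no later stage changes.*

*Consequently, every $L$-stage scheme with levels in $\mathcal T$ has $\|\hat x-x\|\ge\nu_{L+1}$.*

*Proof:* Let $\Pi_j$ project onto the orthogonal complement of the columns in $K_j$, and put $e_j=y-Ax_{K_j}$. The residual of $\hat z_{j-1}$ is $r=\Pi_{j-1}e_{j-1}$.

The entries of $e_{j-1}$ are independent, sub-Gaussian and independent of $\Pi_{j-1}$. Their variance lies between $\nu_j^2/k$ and $(1+3\varepsilon^2)\nu_j^2/k$. The projection removes at most a fraction $|K_{j-1}|/k$ of the expected energy, and these fractions sum to $O(1/\log n)$. Concentration and Markov's inequality give, with probability $1-o(1)$ and for all $j$,

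$$\|e_{j-1}\|\le(1+2\varepsilon^2)\nu_j,\qquad \|r\|\ge(1-\varepsilon)\nu_j,\qquad \|r\|_\infty\le C\sqrt\xi\,\nu_j .$$

Since $\log(n/k)\ge\eta\log n$, part 3 follows from Theorem 3.

For the other parts, write $K=K_j$ and $\Delta=A_K^TA_K-\mathrm{Id}$. Because $K$ is deterministic, [15] gives

$$\|\Delta\|\le\delta_j:=C\sqrt{(m_j+\log n)/k}=o(1)$$

with probability $1-O(n^{-2})$. Consider the gradients of the iteration restricted to $K$, with step one and no thresholding:

$$g^{[l]}=A^TP_le_{j-1},\qquad P_l=(\mathrm{Id}-A_KA_K^T)^l\,\Pi_{j-1},\qquad l\ge0 .$$

Each $P_l$ is a contraction and depends only on $A_K$.

*Coordinates outside $K$.* For $i\notin K$,

$$g_i^{[l]}=x_i\langle A_i,P_lA_i\rangle+\langle A_i,P_l(e_{j-1}-x_iA_i)\rangle .$$

The first term has modulus at most $a_{j+1}$. In the second, $A_i$ is independent of the other vector. By Hoeffding's inequality, this term exceeds $(1+\varepsilon/2)\sqrt{2\xi}$ times that vector's norm with probability at most $2n^{-1-\varepsilon}$. Take a union bound over $i$, $j$ and $l\le\lceil\log n\rceil$. For larger $l$, the residual $P_le_{j-1}$ changes by at most $\nu_j/n$. Using (S2),

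$$\sup_l\,\max_{i\notin K}|g_i^{[l]}|<(1+3\varepsilon)\sqrt{2\xi}\,\nu_j.\tag{12}$$

*Coordinates in $K$.* We have

$$g_K^{[l]}=(-\Delta)^lA_K^T\Pi_{j-1}\big(A_{\Lambda_j}x_{\Lambda_j}+e_j\big).$$

The matrix $A_K^T\Pi_{j-1}A_{\Lambda_j}$ vanishes in the rows $K_{j-1}$. Its remaining block is a Schur complement of $A_K^TA_K$, so it is within $\delta_j$ of the identity.

By symmetry of the columns, we may give the entries of $x$ independent random signs, a device used for example in [17]. Conditional on $A_K$, apply sub-Gaussian tail bounds to these signs and to $e_j$. For $l\le\log n$, the sup norm of $g_K^{[l]}$, with $x_{\Lambda_j}$ subtracted when $l=0$, is at most

$$C\sqrt{\log n}\;a_j\,\delta_j^{\max\{l,1\}}+C\sqrt\xi\,\nu_j\,\delta_j^{\,l},$$

except with total probability $O(1/n)$. For larger $l$ use $\|g_K^{[l]}\|\le C\delta_j^l\nu_j$. Summing over $l$ and taking $c_*$ small,

$$\|g_K^{[0]}-x_{\Lambda_j}\|_\infty+\sum_{l\ge1}\|g_K^{[l]}\|_\infty\le Ca_j\sqrt{(m_j+\log n)\xi}\le\varepsilon a_j.\tag{13}$$

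For part 1, (12) and (13) at $l=0$ show that no coordinate is admitted. None is removed, because the gradient vanishes on $K_{j-1}$ and the levels do not increase.

For part 2, run gradient descent on $K$ with step $\mu$, starting at $\hat z_{j-1}$. Let $B_t$ be binomial with parameters $t$ and $\mu$. Expanding powers of

$$\mathrm{Id}-\mu A_KA_K^T=(1-\mu)\mathrm{Id}+\mu(\mathrm{Id}-A_KA_K^T)$$

gives

$$g^t=\sum_lP(B_t=l)\,g^{[l]},\qquad z^t-z^0=\sum_lP(B_t>l)\,g_K^{[l]}.$$

By (12), the gradient outside $K$ stays below $\kappa$. By (13), for $t\ge1$ the entries in $\Lambda_j$ have modulus at least $P(B_t>0)(1-\varepsilon)a_j>\mu\kappa$. An entry of an earlier layer $j'$ stays within $\varepsilon\sum_{l\ge j'}a_l\le2\varepsilon a_{j'}$ of its true value, so it also exceeds $\mu\kappa$. Thus this trajectory is exactly that of (1), and it converges to $\hat z_j$. ∎

*Proof of Theorem 2:* Choose a gap center $a_1\in[a_*/Q,a_*]$, where $a_*$ is a small constant. Given $a_j$, choose in turn

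- an admissible $\tilde\nu_j\in[a_j^\beta/(2Q),\,a_j^\beta/2]$;
- $m_j=\lfloor\tilde\nu_j^2/a_j^2\rfloor$ and $\nu_j=a_j\sqrt{m_j}$;
- a gap center $a_{j+1}\in[\varepsilon\sqrt\xi\,\nu_j/Q,\ \varepsilon\sqrt\xi\,\nu_j]$.

Continue until layer $L+1$ is built, or until $m_j\xi>c_*$. If $a_*$ is small, then $\nu_j\ge(1-\varepsilon)\tilde\nu_j$, so (S2) and (S3) hold.

With constants independent of $j$ and $c_*$,

$$\nu_j^2\asymp a_j^{2\beta}\asymp m_j^{-2\alpha},\qquad \nu_{j+1}^2\asymp(\xi\nu_j^2)^\beta,\qquad m_{j+1}\xi\asymp(m_j\xi)^\beta .$$

Because $\beta<1$, the constants do not accumulate, and $\nu_j^2\asymp\xi^{\gamma_{j-1}}$ uniformly in $j$.

Suppose first that $m_j\xi\le c_*$ for all $j\le L$. Then $a_{j+1}\le\sqrt{c_*}\,a_j$. For small $c_*$ and $c$, this gives (S1) and total support size at most $2/\xi\le k$. If $|K_{j-1}|\le m<|K_j|$, then

$$m\le2m_j\le a_j^{-2(1-\beta)},\qquad \|x-x^{(m)}\|^2\le2\nu_j^2\le a_j^{2\beta}.$$

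Since $2\alpha(1-\beta)=\beta$, we have $x\in\mathcal X_\alpha$. Lemma 5 gives squared error at least $\nu_{L+1}^2\ge c\,\xi^{\gamma_L}$.

Otherwise $m_j\xi>c_*$ for some $j\le L$, and therefore $\xi^{\gamma_L}\le\xi^{\gamma_{L-1}}\le C\xi^{2\alpha}$. In this case take a single layer with $m=\lceil1/(\varepsilon^2\xi)\rceil$ equal entries and admissible norm $\nu\in[m^{-\alpha}/Q,\,m^{-\alpha}]$. It belongs to $\mathcal X_\alpha$, its entries are at most $\varepsilon\sqrt\xi\,\nu$, and $\sigma\le\varepsilon\nu$ when $c$ is small.

The proof of (12), with $K$ empty, shows that zero is fixed at all levels above $W(\nu)$. The proof of part 3 applies at all levels below $W(\nu)$. So any number of stages leaves squared error at least $\nu^2/4\ge c\,\xi^{\gamma_L}$. ∎

*Proof of Corollary 1:* We have $\xi^{\gamma_L}/\xi^{2\alpha}=\exp(2\alpha\beta^L\log(1/\xi))$, where $\log(1/\xi)\sim\log k$ and $1/\beta=1+1/(2\alpha)$. Apply Theorems 1 and 2. ∎

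*Proof of Corollary 2:* For the upper bound, apply Lemma 1 with $\bar x=x$ and $\kappa\asymp b\sqrt\xi$, where $b$ is the current error bound. Each stage multiplies the support bound by a constant, and $b^2$ by $O_L(m\xi)$.

For the lower bound, repeat the construction above with $a_*=m^{-1/2}$ and

$$\tilde\nu_j\in[1/Q,\,1]\cdot a_j\sqrt{m\,(4Q^2)^{j-L-2}} .$$

When $C\le m\le c/\xi$, the signal is $m$-sparse, has norm at most one and satisfies (S1)–(S3). Moreover $\nu_1\asymp_L1$ and $\nu_{j+1}^2\asymp_Lm\xi\,\nu_j^2$. Apply Lemma 5. ∎

## VI. Conclusions and Future Work

For the algorithm of [1], started at zero with one threshold set in advance, the rate $(k/\log n)^{-2\alpha/(2\alpha+1)}$ is attainable. It is also the best possible without noise, including the logarithm. Further thresholds move the exponent toward $2\alpha$ at an exactly determined pace, and choosing them with hindsight from a sufficiently coarse grid does not change that pace.

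The porosity assumption keeps levels away from the layer amplitudes and out of the window between $\|r\|\sqrt{2\log(n/k)/k}$ and $\|r\|\sqrt{2\log n/k}$. We have not proved the lower bound for arbitrary data-dependent real levels, which can aim at these ranges. The lower bound also does not cover levels that increase, stages stopped early, other step sizes or starting points, or bases other than the standard one. It would be interesting to know which of these freedoms can improve the exponent $\gamma_L$.

## Appendix

### A. The Maximal Inequality

*Proof of Lemma 2:* Let $V=V_{t_*}-V_0$, and divide $[V_0,V_{t_*}]$ into $2^l$ equal cells. Let $\pi_l(t)$ be the first index $s$ for which $V_s$ lies in the same cell as $V_t$. Thus $\pi_0(t)=0$.

As $t$ varies, $v^{\pi_l(t)}-v^{\pi_{l-1}(t)}$ takes at most $2^l$ values, each of squared norm at most $2^{1-l}V$. Bounding a maximum of squares by their sum, scale $l$ contributes at most $\|B\|\sqrt{2V}$.

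At $l=\lceil\log_2n\rceil$, the remainder $v^t-v^{\pi_l(t)}$ has squared norm at most $V/n$. It contributes at most $\|B\|_F\sqrt{V/n}\le\|B\|\sqrt V$. Summing over scales proves the lemma. ∎

### B. The Columns Admitted in the First Step

*Proof of Lemma 3:* The Gaussian tail estimate and the bound on $h$ give $np/k\ge(n/k)^\varepsilon\ge n^{\varepsilon\eta}$.

Condition on $r=r^0$. The at most $k$ exceptional columns contribute $\lesssim k$ to $R_SR_S^T$ by (6), so they may be discarded. Let $s$ be a vector of independent signs and put $Y=\langle s,r\rangle$.

The Cramér-type theorem of [18], applied to the variables $s_jr_j$, states that

$$P(|Y|\ge v)=P(|Z|\ge v)\Big(1+O\big((1+v)^3\|r\|_3^3\big)\Big),\qquad 0\le v\le\|r\|_3^{-1}.\tag{14}$$

Here $\|r\|_3^3\le k^{-1/3}$.

Put $\varrho=k^{-1/20}$. For $h$ a positive multiple of $\varrho$, choose an even smooth function $\psi$ with

$$\mathbf 1\{|v|\ge h+\varrho\}\le\psi(v)\le\mathbf 1\{|v|\ge h\},\qquad |\psi^{(i)}|\le C\varrho^{-i}\quad(i\le3).$$

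For $h=0$ take $\psi=1$. We use (14) for $v\le\log n$ and Hoeffding's inequality beyond. They give $P(|Y|\ge h-\varrho)\le2p$ and

$$|E\psi(Y)-p|+|EY^2\psi(Y)-p'|\lesssim\varrho p .$$

The diagonal entries of $E[ss^T\psi(Y)]$ equal $E\psi(Y)$. For $j\ne l$, the fundamental theorem of calculus gives

$$E[s_js_l\psi(Y)]=r_jr_l\,E\psi''(Y'),$$

where $Y'$ is obtained by replacing $s_j,s_l$ with independent uniform variables on $[-1,1]$. Since $|Y'-Y|\le4k^{-1/3}\le\varrho$,

$$|E\psi''(Y')-E\psi''(Y)|\le C\varrho^{-3}k^{-1/3}p\le C\varrho p .$$

Also $|E\psi''(Y)|\,\|r\|_\infty^2\le C\varrho p$. Bounding the off-diagonal error in Frobenius norm,

$$\big\|E[ss^T\psi(Y)]-E\psi(Y)\,\mathrm{Id}-E\psi''(Y)\,rr^T\big\|\le C\varrho p .$$

Evaluating the quadratic form at $r$ shows that $|E\psi''(Y)-(p'-p)|\lesssim\varrho p$.

The matrix Bernstein inequality [19] states that a sum of independent centered symmetric $k\times k$ matrices, each of norm at most $b$ and with total variance of norm at most $v$, has norm exceeding $t$ with probability at most

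$$2k\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$

Apply it to the centered matrices $R_iR_i^T\psi(\langle R_i,r\rangle)$, for which $b\le k$ and $v\lesssim nkp$. With probability $1-O(1/n)$, at every grid value of $h$, their sum has norm

$$\lesssim\sqrt{nkp}+k\lesssim n^{-\varepsilon\eta/2}\,np .$$

For general $h$, the indicator $\mathbf 1\{|v|\ge h\}$ lies between two of the functions $\psi$, at grid points within $2\varrho$ of $h$. The corresponding values of $p$ and $p'$ differ by $\lesssim\varrho p$. Sandwiching in the positive semidefinite order, and using (2) to replace $n$ by $\lambda$, proves the matrix estimate. Taking traces proves the estimate for $|S|$, after decreasing $c$. ∎

## References

[1] J. Haupt and R. Nowak, "Signal reconstruction from noisy random projections," *IEEE Trans. Inform. Theory*, vol. 52, no. 9, 2006.

[2] E. Candès and T. Tao, "Near-optimal signal recovery from random projections: Universal encoding strategies?" *IEEE Trans. Inform. Theory*, vol. 52, no. 12, 2006.

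[3] A. Cohen, W. Dahmen, and R. DeVore, "Compressed sensing and best k-term approximation," *J. Amer. Math. Soc.*, vol. 22, 2009.

[4] M. Figueiredo and R. Nowak, "A bound optimization approach to wavelet-based image deconvolution," in *Proc. Intl. Conf. Image Processing*, 2005.

[5] T. Blumensath and M. Davies, "Iterative thresholding for sparse approximations," *J. Fourier Anal. Appl.*, vol. 14, 2008.

[6] K. Herrity, A. Gilbert, and J. Tropp, "Sparse approximation via iterative thresholding," in *Proc. IEEE ICASSP*, 2006.

[7] T. Blumensath and M. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 27, 2009.

[8] Y. Jiao, B. Jin, and X. Lu, "Iterative soft/hard thresholding with homotopy continuation for sparse recovery," *IEEE Signal Processing Letters*, vol. 24, 2017.

[9] M. Ndaoud, "Scaled minimax optimality in high-dimensional linear regression: A non-convex algorithmic regularization approach," preprint, 2020.

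[10] Y. Zhang, M. Wainwright, and M. Jordan, "Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators," *Electron. J. Statist.*, vol. 11, 2017.

[11] H. Liu and R. F. Barber, "Between hard and soft thresholding: Optimal iterative thresholding algorithms," arXiv:1804.08841, 2018.

[12] D. Donoho, Y. Tsaig, I. Drori, and J.-L. Starck, "Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit," *IEEE Trans. Inform. Theory*, vol. 58, no. 2, 2012.

[13] D. Donoho, A. Maleki, and A. Montanari, "Message-passing algorithms for compressed sensing," *Proc. Natl. Acad. Sci.*, vol. 106, 2009.

[14] G. Raskutti, M. Wainwright, and B. Yu, "Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls," *IEEE Trans. Inform. Theory*, vol. 57, no. 10, 2011.

[15] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.

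[16] H. Bauschke and J. Borwein, "On projection algorithms for solving convex feasibility problems," *SIAM Review*, vol. 38, 1996.

[17] E. Candès and Y. Plan, "Near-ideal model selection by $\ell_1$ minimization," *Ann. Statist.*, vol. 37, 2009.

[18] B.-Y. Jing, Q.-M. Shao, and Q. Wang, "Self-normalized Cramér-type large deviations for independent random variables," *Ann. Probab.*, vol. 31, 2003.

[19] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.
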